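# Learning to Assign Prediction Tasks without Exploration: Shift Quotas Make Greedy Policies Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether capacity constraints can replace exploration when tasks are assigned to agents of unknown, context-dependent expertise. We show that they can, for an arbitrary class $\mathcal F$ of reward models, and that the answer depends on how the constraints are enforced. Suppose each agent has a quota for every shift of $n$ tasks. The greedy policy that fits a model by least squares and re-solves the assignment problem for the remaining quotas has regret $\tilde O(\sqrt{T\log|\mathcal F|})$ for a suitable $n$. This is minimax optimal up to logarithmic factors. The bound requires only that the true reward gaps have a regular distribution, and without any assumption on the gaps the regret is $\tilde O(T^{3/4}\log^{1/4}|\mathcal F|)$. In contrast, greedy assignment with virtual queues has regret $\Omega(T/\log^2T)$ on a class of two regular models, for every value of the queue penalty.

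**Keywords:** Assignment policy; Greedy algorithms; Contextual bandits; Capacity constraints

## 1 Introduction

Consider a hospital that divides each day's scans among several radiologists and an AI model, each of whom must handle a fixed share. The hospital learns who is good at what only from the assignments it makes. Bandit algorithms address this by sometimes sending a scan to a reader who is predicted to be the wrong choice, which can be hard to justify to the patient. A **greedy** policy avoids this by always acting on its current estimates. However, it can fail permanently, because an agent who is underestimated on some kind of task may never receive that kind again.

Wu, Kher and Smyth (2026) formulate this assignment problem and enforce the shares with virtual queues. Greedy policies perform as well as Thompson sampling in their experiments, with both logistic and tree-based models. They attribute this to **implicit exploration** induced by the capacity constraints. Their regret analysis leaves the greedy case open (their Appendix G, Remark (iii)).

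The difficulty is that a share guarantees an agent many tasks, but says nothing about which tasks. A flexible model cannot extrapolate from the contexts an agent receives to those it does not. Without constraints, greedy learning over a finite model class can fail unless the instance has a strong identifiability property (Slivkins, Xu and Zuo, 2025). The known near-optimal guarantees rely on linear or generalized linear rewards and diverse contexts (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021).

We show that ordinary per-shift quotas remove this difficulty. As a shift runs out, chance leaves some agent with too many open slots, and that agent must then accept tasks that normally go elsewhere. These surpluses occur at every scale. Together they supply as much exploration as inverse-gap weighting, the rule behind minimax optimal contextual bandit algorithms. Our contributions are as follows:

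- We bound the regret of greedy re-solving for any model class, any number of agents and any unknown context distribution (Theorem 1). On regular instances the bound is minimax optimal up to logarithms (Corollary 2 and Theorem 3). To our knowledge, it is the first such guarantee for an exploration-free policy over arbitrary model classes.
- We show that, over long horizons, learning is free to first order. On smooth instances, no policy that meets the same quotas improves on the leading constant of the greedy policy, even if it knows the true rewards (Theorem 4).
- We show that the enforcement mechanism matters. With the virtual queues or mini-batches of Wu et al., greedy assignment can have nearly linear regret under every tuning (Theorem 5).

## 2 Optimal Assignment Policies and Shift Quotas

We first describe the benchmark and the cost of quotas when expertise is known. Section 3 turns to learning.

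### 2.1 Tasks, Agents, and Regret

There are $A\ge2$ agents with capacities $\alpha_a>0$, where $\sum_a\alpha_a=1$. Contexts $x_1,\dots,x_T$, with $T\ge3$, are drawn i.i.d. from an unknown distribution $P_X$ on a measurable space $\mathcal X$. Task $t$ is assigned to an agent $a_t$ and yields a reward $r_t\in[0,1]$. Given the past, $x_t$ and $a_t$, this reward has mean $\mu_{a_t}(x_t)$. No other agent's reward is observed.

To break ties, we append to each context an independent vector $\xi$, uniform on $[0,1]^A$, on which rewards and reward models do not depend. An **assignment rule** can then be taken to be a map $\phi:\mathcal X\to\{1,\dots,A\}$. Its **shares** are $u_a(\phi)=P_X(\phi=a)$.

By duality (Wu et al., 2026, Section 2.3), there are shadow prices $\lambda_a$ and a rule $\phi^\star$ with
$$u(\phi^\star)=\alpha,\qquad \phi^\star(x)\in\arg\max_a\{\mu_a(x)-\lambda_a\}.$$
This rule has the largest expected reward $\mu^\star$ among rules with shares $\alpha$. As in that paper, the **regret** is
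$$R_T=\mathbb E\sum_{t=1}^T\big(\mu^\star-\mu_{a_t}(x_t)\big).$$
Define the **adjusted gap** and its average under a rule by
$$g_a(x)=\max_b\{\mu_b(x)-\lambda_b\}-(\mu_a(x)-\lambda_a),\qquad G(\phi)=\mathbb E_x\,g_{\phi(x)}(x).$$
Every agent is chosen somewhere by $\phi^\star$, so $|\lambda_a-\lambda_b|\le1$ and $0\le g_a\le2$.

### 2.2 The Cost of Quotas

**Definition (Shift Quotas).** Let $n$ divide $T$, and let every $n\alpha_a$ be an integer. Divide the tasks into consecutive **shifts** of length $n$. A policy **meets the quotas** if it gives agent $a$ exactly $n\alpha_a$ tasks in every shift. Tasks are still assigned one at a time, on arrival.

Such a policy keeps every workload within $n$ tasks of its target at all times. The shadow prices cancel over each shift, so
$$R_T=\mathbb E\sum_{t=1}^Tg_{a_t}(x_t).\tag{1}$$

Let $\Gamma(u)=\inf\{G(\phi):u(\phi)=u\}$ be the cost of working at shares $u$ instead of $\alpha$. Consider an urn with $n\alpha_a$ balls of color $a$, and let $\beta_k$ be the color proportions of $k$ balls drawn without replacement. The **quota loss** is
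$$L_n=\sum_{k=1}^n\mathbb E\,\Gamma(\beta_k).$$
This is the regret per shift of a planner who knows $\mu$ and $P_X$, and who always uses the optimal rule for the remaining quotas. The reason is that this planner's open slots form a uniformly random subset of all slots (Gupta et al., 2019, Lemma 2.2).

Since $P_X$ has no atoms, one can pass from shares $u$ to shares $v$ by reassigning a set of mass $\|u-v\|_{\rm TV}$. Hence
$$|\Gamma(u)-\Gamma(v)|\le2\|u-v\|_{\rm TV},\qquad L_n\le\sum_{k=1}^n\sqrt{A/k}\le2\sqrt{An}.\tag{2}$$

### 2.3 Margin and Regularity

**Definition (Margin and Regular Instances).** Fix $M\ge1$. An instance has **margin exponent** $\kappa\ge0$ if
$$P_X\Big(\min_{a\ne\phi^\star(x)}g_a(x)\le z\Big)\le Mz^\kappa\qquad\text{for all }z>0.$$
It is **regular** if it has margin exponent $1$ and $\Gamma(u)\le M\|u-\alpha\|_2^2$ for all $u$.

The first condition is the margin condition of Tsybakov (2004). Every instance has exponent $0$, and each exponent implies all smaller ones. On a regular instance, $L_n\le M(1+\log n)$.

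**Two-agent case.** Here $\phi^\star$ thresholds the contextual reward gap $\Delta(x)=\mu_1(x)-\mu_2(x)$. The instance is regular for some $M$ if $\Delta$ has a density bounded above and away from zero near the threshold. With more agents, it suffices that $(\mu_a-\mu_A)_{a<A}$ have a bounded density that is bounded away from zero near $(\lambda_a-\lambda_A)_{a<A}$. These conditions concern only the distribution of the true gaps. They do not allow rewards at one context to be inferred from rewards at another.

## 3 Online Learning of Assignment Policies without Exploration

### 3.1 Context Modeling

Let $\mathcal F$ be any finite class of models $f=(f_1,\dots,f_A)$, with $f_a:\mathcal X\to[0,1]$. The models need not be regular, and $\mu$ need not be among them. Define
$$\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\sup_{a,x}|f_a(x)-\mu_a(x)|,\qquad d=\log(|\mathcal F|T)+T\varepsilon_{\mathcal F}^2.$$
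Infinite classes are handled by taking $\mathcal F$ to be a net. For example, if $\mu$ lies in a family that is Lipschitz in $p$ bounded parameters, such as logistic models or neural networks on bounded inputs, then $d=O(p\log T)$.

### 3.2 Enforcing Quotas by Re-solving

The policy applies the optimal constrained rule to the fitted model and the remaining quotas.

> **Algorithm 1 (Greedy re-solving).** Fill the quotas of the first shift in a fixed order. In each shift $j\ge2$:
>
> 1. Let $f_j\in\mathcal F$ minimize $\sum_t(f_{a_t}(x_t)-r_t)^2$ over all earlier shifts. Let $\hat P_j$ be the empirical distribution of their contexts. Set $s_a(x)=f_{j,a}(x)+\xi_a/T$.
> 2. When $k$ tasks remain and agent $a$ has $q_a$ open slots, set $\nu_a=+\infty$ if $q_a=0$. Choose the other prices to minimize
> $$\mathbb E_{x\sim\hat P_j}\max_a\{s_a(x)-\nu_a\}+\sum_{a:\,q_a>0}\nu_aq_a/k.$$
> 3. Assign the task to $\arg\max_a\{s_a(x_t)-\nu_a\}$, update the open slots, and return to Step 2.

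The term $\xi_a/T$ only breaks ties, and any smaller positive multiple of $\xi_a$ would also do. The algorithm always meets the quotas. With two agents, it gives a task to agent 1 when the predicted gap lies in the top $q_1/k$ fraction of the predicted gaps of past tasks.

### 3.3 Regret Guarantee

**Theorem 1 (Regret of Greedy Re-solving).** *Suppose the instance has margin exponent $\kappa\in[0,1/2]$, and let $\gamma=(1+\kappa)/(2-\kappa)$. For every $\epsilon>0$ there is a constant $C=C(\alpha,M,\kappa,\epsilon)$ such that, for all $\mathcal F$, $n$ and $T$, Algorithm 1 satisfies*
$$R_T\le(1+\epsilon)\frac TnL_n+C\sqrt{dT}+C\,T^{1-\gamma}(nd)^\gamma\log T.$$
*In particular, if the margin exponent is at least $1/2$, the last term is $Cnd\log T$.*

The proof is in Appendix A. Up to the factor $1+\epsilon$, the first term is what the informed planner of Section 2.2 loses. The other terms are the cost of learning. Substituting the two bounds on $L_n$ gives our main conclusion.

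**Corollary 2 (Square-Root Regret without Exploration).** *Let $n$ be of order $\sqrt{T/d}$. Then Algorithm 1 has*
$$R_T=O\big(\sqrt{dT}\,\log T\big)\ \text{ on regular instances},\qquad R_T=O\big(d^{1/4}T^{3/4}\log T\big)\ \text{ on all instances}.$$

If $n$ does not divide $T$, the incomplete last shift adds at most $n$ to these bounds.

**Where the exploration comes from.** Whatever model is fitted, the open slots behave like the balls left in an urn. With $k$ tasks left, there is therefore a constant probability that all agents other than $a$ have remaining shares at least $k^{-1/2}$ below their capacities. On a regular instance with a reasonably accurate model, agent $a$ can fill its surplus only if its relative price falls by order $k^{-1/2}$. It then becomes the greedy choice for every context with a smaller gap.

Thus a context with gap $z$ is routed to agent $a$ by at least about $\min(n,z^{-2})$ of the $n$ rules used in a shift, on average. Inverse-gap weighting with parameter $n$ asks for only $\min(n,z^{-1})$. The proof shows that this coverage degrades slowly enough under an inaccurate model for accuracy and coverage to improve together.

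## 4 Lower Bounds and Comparisons

### 4.1 Comparison with Arbitrary Policies

Deliberate exploration cannot improve the regular-case bound of Corollary 2 by more than a factor of order $\log^{3/2}T$.

**Theorem 3 (Minimax Lower Bound).** *Let $\alpha=(1/2,1/2)$, and let $r$ be an integer with $1\le r\le T/1024$. There is a class $\mathcal F$ with $\log|\mathcal F|\le r\log T$, all of whose members are regular with an absolute constant $M$, such that every policy has $R_T\ge c\sqrt{rT}$ for some $\mu\in\mathcal F$. Here $c>0$ is absolute, and the policy may know $P_X$ and ignore the capacities.*

See Appendix B.

### 4.2 Comparison with Policies that Know the Rewards

The shift length is often fixed by the organization. The relevant competitors are then the policies that meet the same quotas. Call a regular instance **smooth** if $\Gamma(\alpha+v)=\frac12v^\top Hv+o(\|v\|^2)$ for a symmetric matrix $H$. Put
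$$\Sigma=\operatorname{diag}(\alpha)-\alpha\alpha^\top,\qquad \ell^\star=\tfrac12\operatorname{tr}(H\Sigma).$$
With two agents, if the density of $\Delta$ is continuous at the threshold with value $p>0$, then $\ell^\star=\alpha_1\alpha_2/(2p)$.

**Theorem 4 (Learning Is Free to First Order).** *Fix a smooth instance and let $n\to\infty$. Every policy that meets the quotas, even one that knows $\mu$ and $P_X$, has*
$$R_T\ge(1-o(1))\,\ell^\star\,\frac{T\log n}{n}.$$
*If $n^2d\log T=o(T\log n)$, then Algorithm 1 has $R_T=(1+o(1))\,\ell^\star\,T\log n/n$.*

See Appendix C.

### 4.3 Virtual Queues and Mini-Batches

The online rule of Wu et al. selects $\arg\max_a\{f_a(x_t)-\eta Q_{t,a}\}$, where $f$ is the current model, $Q_{1,a}=0$, and
$$Q_{t+1,a}=\big[Q_{t,a}+\mathbf 1\{a_t=a\}-\alpha_a\big]_+.$$
Their mini-batch rule observes $N_B$ tasks together. It splits them according to the capacities so as to maximize predicted reward.

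**Theorem 5 (Failure of Greedy Queues and Mini-Batches).** *Let $\alpha=(1/2,1/2)$. There is a class $\mathcal F=\{\mu^0,\mu^1\}$ of regular models such that the following hold for large $T$, with $f$ fitted by least squares.*

*(a) For every $\eta\ge0$ and every way of breaking ties, the queue rule has $R_T\ge cT/\log^2T$ on one of the two models. If $\eta\le1/(20\log T)$, it has $R_T\ge cT$ on $\mu^1$.*

*(b) If least-squares ties are resolved in favor of $\mu^0$, then for every even $N_B$ dividing $T$, the mini-batch rule has $R_T\ge cT/\log T$ on one of the two models.*

See Appendix D. Part (a) covers the penalty $\eta=\sqrt{A/T}$, for which Wu et al. obtain square-root regret with Thompson sampling. It is consistent with their experiments, which compare policies at the fixed value $\eta=0.5$. A small penalty makes large price movements exponentially rare, while a large penalty distorts a constant fraction of all decisions. Quotas produce large movements in every shift, but only for a few tasks.

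## 5 Related Work

Positive results on **exploration-free bandits** mostly rely on parametric extrapolation (Kannan et al., 2018; Bastani et al., 2021). Slivkins, Xu and Zuo (2025) characterize the success of unconstrained greedy learning over finite classes, and find that it fails on almost all Lipschitz contextual instances. Wang, Hong and Wang (2026) analyze greedy sampling for a KL-regularized objective, where a stochastic reference policy supplies the exploration.

The closest idea to ours is **endogenous learning** in pricing. Den Boer and Zwart (2015) show that finite inventories over repeated seasons make near-optimal prices vary enough to identify a parametric demand curve. A small modification of certainty-equivalent pricing then has $O(\log^2T)$ regret against a clairvoyant seller, for a fixed season length. Some price dispersion suffices in that setting. An arbitrary contextual model requires coverage of every context–agent pair, at a rate that depends correctly on the gap and the shift length.

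**Re-solving** is a standard heuristic for allocation with known rewards, with a well-studied loss that is logarithmic for regular continuous distributions (Jasin and Kumar, 2012; Bray, 2025; Chen and Wang, 2025). With a known model, our rule is the Fair-Bias algorithm of Gupta et al. (2019), who proved the urn property and used it to bound matching cost. We use its fluctuations to obtain exploration. Xu (2026) combines re-solving with upper confidence bounds for linear rewards.

Optimal rates for **general model classes** are obtained by explicit inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022), including under resource constraints (Han et al., 2023; Slivkins, Sankararaman and Foster, 2023). Our induction over shifts follows the pattern of Simchi-Levi and Xu, whose algorithm has the required coverage by construction. Theorem 3 adapts a standard hidden-cell construction (compare Foster et al., 2021) to regular instances with capacities.

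## 6 Discussion and Conclusion

Our results have several **limitations**. We treat the capacities as fixed, and our constants can be exponential in $A$, so optimality refers to $T$ and $\log|\mathcal F|$. The square-root rate is proved only for regular instances. Quotas must be filled exactly, since an upper limit alone never obliges an agent to take a task. We also assume i.i.d. contexts and exact least squares. **Future work** could seek polynomial dependence on $A$, or replace re-solving by the exact dynamic program for each shift.

In summary, capacity constraints can supply all the exploration needed for nearly optimal learning, whatever the form of the reward model. Quotas that must be met in every shift do so, while long-run shares enforced by a virtual queue do not in general.

## Appendix A. Regret of Greedy Re-solving

This appendix proves Theorem 1. Fix $\epsilon\in(0,1/4]$. Positive constants $c,C,C_0,\dots$ depend only on $\alpha,M,\kappa,\epsilon$. We set $\theta=\kappa/(1+\kappa)$ and $0^0=1$. For a family of functions $(z_a)$, we write $z_\phi(x)=z_{\phi(x)}(x)$ and $z_\star=z_{\phi^\star}$. The history at the start of shift $j$ is $\mathcal H_j$. Within a shift, $\phi_k$ denotes the rule used when $k$ tasks remain.

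The margin condition gives $P_X(\phi\ne\phi^\star)\le Mz^\kappa+G(\phi)/z$ for all $z>0$. Taking $z=G(\phi)^{1/(1+\kappa)}$, or $z\to0$ if $G(\phi)=0$, yields
$$P_X(\phi\ne\phi^\star)\le(M+1)\,G(\phi)^\theta\qquad\text{for every rule }\phi.\tag{3}$$
This holds for any margin exponent $\kappa\ge0$.

### A.1 Open Slots Behave Like an Urn

Call shift $j\ge2$ **calibrated** if, for every $k$ and every possible vector $q$ of open slots, the rule $\phi$ of Steps 2–3 satisfies
$$\|u(\phi)-q/k\|_{\rm TV}\le\delta_j:=C\sqrt{d/(nj)}.$$
This event is determined by $\mathcal H_j$.

**Lemma 6 (Calibration).** *For a suitable $C$, all shifts $j\ge2$ are calibrated with probability at least $1-1/T$.*

*Proof.* For $f\in\mathcal F$, an agent $a$, and thresholds $\tau_b\in[-\infty,\infty)$, consider the set
$$\{x:f_a(x)+\xi_a/T-f_b(x)-\xi_b/T>\tau_b\text{ for all }b\ne a\},$$
together with its version with weak inequalities. These sets pick out at most $A|\mathcal F|(N+1)^A$ subsets of any $N$ points. Apply the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) with $N=n(j-1)$. The probability that $|\hat P_j-P_X|>z$ on one of the sets is at most $8A|\mathcal F|(N+1)^Ae^{-Nz^2/32}$. For $z=\delta_j/A$ and large $C$, this is at most $T^{-2}$. Take a union bound over $j$.

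If $q_a>0$, the one-sided optimality conditions for $\nu_a$ in Step 2 are
$$\hat P_j(a\text{ is the unique maximizer})\le q_a/k\le\hat P_j(a\text{ is a maximizer}).$$
Both sets belong to the family above. Ties have $P_X$-probability zero, so both have $P_X$-probability $u_a(\phi)$. Thus $|u_a(\phi)-q_a/k|\le\delta_j/A$. If $q_a=0$, then $u_a(\phi)=0$. ∎

**Lemma 7 (Urn Coupling).** *Conditionally on $\mathcal H_j$, a calibrated shift $j$ can be coupled with the urn of Section 2.2 so that*
$$\mathbb E\|u(\phi_k)-\beta_k\|_{\rm TV}\le2\delta_j\sqrt{n/k}\qquad(1\le k\le n).$$

*Proof.* Remove balls from the urn one at a time, and let $\beta_k$ describe the $k$ that remain. Color each open slot by its agent. Pair the $k$ slots with the $k$ balls so that the number of pairs with different colors is minimal. This number is $m_k=k\|q/k-\beta_k\|_{\rm TV}$, and $m_n=0$.

Draw a uniform pair and remove its ball. The color of its slot has law $q/k$. It can therefore be coupled to equal the actual assignment, which has law $u(\phi_k)$, except with probability $\delta_j$. Removing the whole pair removes a mismatch with probability $m_k/k$. Filling a slot of another color instead adds at most one mismatch. Hence
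$$\mathbb Em_{k-1}\le(1-1/k)\,\mathbb Em_k+\delta_j.$$
Dividing by $k-1$ and iterating gives $\mathbb Em_k/k\le\delta_j\sum_{i=k}^{n-1}1/i$. By calibration, the required expectation is at most $\delta_j(2+\log(n/k))\le2\delta_j\sqrt{n/k}$. ∎

### A.2 A Surplus of Slots Attracts All Nearby Contexts

Fix a shift with scores $s_a$, and let $e_a=s_a-\mu_a$. We count only the part of the error that exceeds a small fraction of the true gap:
$$w(x)=\max_a\big\{|e_a(x)-e_\star(x)|-\epsilon g_a(x)\big\}\in[0,3],\qquad\zeta=\mathbb E_xw.$$
The estimated gap $h_a=g_a+e_\star-e_a$ satisfies
$$h_\star=0,\qquad(1-\epsilon)g_a-w\le h_a\le(1+\epsilon)g_a+w.\tag{4}$$
A rule with prices $\nu$ maximizes $\rho_a-h_a(x)$, where $\rho_a=\lambda_a-\nu_a\in[-\infty,\infty)$.

**Lemma 8 (Price Response).** *There is a constant $C_1$ with the following property. Define*
$$D_a(x)=C_1\big(\zeta^\theta+(g_a(x)+w(x))^\kappa\big).$$
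*Let $\phi$ be a rule of Step 3, and let $v>0$. If $u_b(\phi)\le\alpha_b-v$ for every $b\ne a$, then $\phi(x)=a$ for every $x$ with $D_a(x)<v$.*

*Proof.* Suppose $\phi(x)=a'\ne a$. We show that $v\le D_a(x)$. Let $b$ maximize $\rho_b$ over $b\ne a$. Then $\rho_b\ge\rho_{a'}>-\infty$. Put $\tau=[\rho_a-\rho_b]_+$. Since $a'$ is chosen at $x$, we have $\rho_a-\rho_{a'}\le h_a(x)-h_{a'}(x)$. By (4),
$$\tau\le2\big(g_a(x)+w(x)\big).\tag{5}$$

The set $S=\{\phi^\star=b,\ \phi\ne b\}$ has probability $p\ge v$. On $S$ we have $h_b=0$, so $h_\phi\le\rho_\phi-\rho_b\le\tau$. By (4), $g_\phi\le2(\tau+w)$ on $S$. Apply (3) to the rule that equals $\phi$ on $S$ and $\phi^\star$ elsewhere:
$$p\le(M+1)(2\tau p+2\zeta)^\theta.$$
If $\zeta\ge\tau p$, then $p\le C\zeta^\theta$. Otherwise $p\le C(\tau p)^\theta$, which gives $p\le C\tau^\kappa$ because $\theta/(1-\theta)=\kappa$. Combine these bounds with $v\le p$ and (5). ∎

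### A.3 Coverage within One Shift

Define the weights $W_a(x)=\min\{n,D_a(x)^{-2}\}$. They are determined at the start of the shift.

**Lemma 9 (Implicit Exploration).** *There are constants $C_0$ and $c$ such that, in every calibrated shift $j\ge C_0d$ and for all functions $z_a:\mathcal X\to[0,1]$,*
$$\mathbb E\Big[\min\Big\{1,\sum_{k=1}^n\mathbb E_xz_{\phi_k}\Big\}\,\Big|\,\mathcal H_j\Big]\ge c\min\Big\{1,\sum_a\mathbb E_x[W_az_a]\Big\}.$$

*Proof.* Condition on $\mathcal H_j$ and fix an agent $a$.

*Step 1 (surpluses occur at every scale).* Suppose $k\to\infty$ and $k/n\to r\in[0,1/2]$. The central limit theorem for sampling without replacement (Hájek, 1960) gives $\sqrt k(\beta_k-\alpha)\Rightarrow\mathcal N(0,(1-r)\Sigma)$, where $\Sigma=\operatorname{diag}(\alpha)-\alpha\alpha^\top$. The coordinates $b\ne a$ of the limit form a nondegenerate Gaussian vector. By compactness in $r$, there are $k_0\ge2$ and $0<p_0\le\min_b\alpha_b$, depending only on $\alpha$, such that
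$$\Pr\big(\beta_{k,b}\le\alpha_b-2k^{-1/2}\text{ for all }b\ne a\big)\ge p_0\qquad(k_0\le k\le n/2).$$
By Lemma 7 and Markov's inequality,
$$\Pr\big(\|u(\phi_k)-\beta_k\|_{\rm TV}\ge k^{-1/2}\big)\le2\delta_j\sqrt n\le p_0/2$$
when $C_0$ is large.

Let $\mathcal K=\{1\}\cup\{k:k_0\le k\le n/2\}$. Let $E_1$ be the event that the last open slot belongs to $a$. For the other $k\in\mathcal K$, let $E_k$ be the event that $u_b(\phi_k)\le\alpha_b-k^{-1/2}$ for all $b\ne a$. The last ball in the urn has color $a$ with probability $\alpha_a$. Hence $\Pr(E_k)\ge p_0/2$ for every $k\in\mathcal K$.

*Step 2 (summing over scales).* Put $B_1=\mathcal X$, and $B_k=\{D_a<k^{-1/2}\}$ for the other $k\in\mathcal K$. By Lemma 8, on the event $E_k$ the rule $\phi_k$ sends all of $B_k$ to $a$. Every integer $k$ with $k_0\le k<W_a(x)/2$ belongs to $\mathcal K$ and has $x\in B_k$. Therefore
$$\sum_{k\in\mathcal K}\mathbf 1_{B_k}\ge\max\{1,W_a/2-k_0\}\ge\frac{W_a}{2k_0+2}.$$

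*Step 3 (truncation).* Let $y_k=\mathbb E_x[z_a\mathbf 1_{B_k}]$, $\bar y=\sum_{\mathcal K}y_k$, and $Y=\sum_{\mathcal K}y_k\mathbf 1_{E_k}$. Then $\sum_k\mathbb E_xz_{\phi_k}\ge Y$, $0\le Y\le\bar y$, and $\mathbb EY\ge p_0\bar y/2$. The concave function $\min\{1,\cdot\}$ lies above its chord on $[0,\bar y]$, so
$$\mathbb E\min\{1,Y\}\ge\tfrac{p_0}2\min\{1,\bar y\}\ge c\min\{1,\mathbb E_x[W_az_a]\}.$$
Choosing the best $a$ loses at most a factor $A$. ∎

### A.4 Error of Least Squares

For $f\in\mathcal F$, let $Y_i(f)=\sum_{k=1}^n\mathbb E_x(f_{\phi_k}-\mu_{\phi_k})^2$, where the $\phi_k$ are the rules used in shift $i$. Let $V_i(f)=\mathbb E[\min\{1,Y_i(f)\}\mid\mathcal H_i]$. The truncation avoids a factor of $n$ in the next bound.

**Lemma 10 (Least Squares).** *With probability at least $1-4/T$, we have $\sum_{i<j}V_i(f_j)\le22d$ for all $j\ge2$.*

*Proof.* Let $\Lambda=\log(|\mathcal F|T)$ and $z_t(f)=f_{a_t}(x_t)-\mu_{a_t}(x_t)$. The excess squared loss of $f$ over $\mu$ in round $t$ is
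$$l_t(f)=z_t^2-2z_t\big(r_t-\mu_{a_t}(x_t)\big).$$
By Hoeffding's lemma, $\exp\sum_t(z_t^2/2-l_t)$ and $\exp\sum_t(l_t-3z_t^2/2)$ are supermartingales. Apply Ville's inequality to the first for each $f$, and to the second for a model $f^\circ$ that attains $\varepsilon_{\mathcal F}$. Outside probability $2/T$, all partial sums satisfy
$$\tfrac12\sum z_t(f)^2\le\sum l_t(f)+\Lambda,\qquad\sum l_t(f^\circ)\le\tfrac32T\varepsilon_{\mathcal F}^2+\Lambda.$$
Since $f_j$ minimizes the loss, $\sum_{t\le n(j-1)}z_t(f_j)^2\le4d$.

Next let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\bar X_t/2-X_t)$ is a supermartingale. So, outside probability $e^{-\Lambda}$, all partial sums satisfy $\sum\bar X_t\le2\sum X_t+2\Lambda$.

Use this twice for each $f$. Over rounds, with $X_t=z_t(f)^2$, it gives $\sum_{i<j}Y_i(f_j)\le10d$. Over shifts, with $X_i=\min\{1,Y_i(f)\}$, it gives the claim. ∎

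### A.5 Proof of Theorem 1

Write $w_j$, $\zeta_j$ and $W_{j,a}$ for the quantities of shift $j$, and put
$$\psi_j=\sqrt{d/(nj)}+(d/j)^\gamma.$$
In Steps 1 and 2 we work on the events of Lemmas 6 and 10.

*Step 1 (an earlier shift controls the current error).* Let $j\ge C_2d$, with $C_2\ge\max\{4,2C_0\}$ large. There are at least $j/4$ shifts $i\in[j/2,j)$. Lemma 9 applies to each of them, with $z_a=(f_a-\mu_a)^2$ for each $f\in\mathcal F$. By Lemma 10, one such shift $i$ has $\min\{1,\mathcal E\}\le Cd/j<1$, where
$$\mathcal E=\sum_a\mathbb E_x\big[W_{i,a}(f_{j,a}-\mu_a)^2\big].$$
Hence $\mathcal E\le Cd/j$.

Let $\phi(x)$ attain the maximum that defines $w_j(x)$. Put $S=\{\phi\ne\phi^\star\}$ and $U=G(\phi)+\zeta_i$. By Cauchy–Schwarz,
$$\begin{aligned}\zeta_j+\epsilon G(\phi)&\le\frac1T+\mathbb E_x\Big[\mathbf 1_S\big(|f_{j,\phi}-\mu_\phi|+|f_{j,\star}-\mu_\star|\big)\Big]\\&\le\frac1T+\sqrt{\mathcal E}\,\Big(\mathbb E_x\Big[\mathbf 1_S\Big(\frac1{W_{i,\phi}}+\frac1{W_{i,\star}}\Big)\Big]\Big)^{1/2}.\end{aligned}$$
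We have $1/W_{i,a}\le1/n+C\zeta_i^{2\theta}+C(g_a+w_i)^{2\kappa}$ and $g_\star=0\le g_\phi$. By (3), $P_X(S)\le CU^\theta$. Since $2\kappa\le1$, Hölder's inequality gives
$$\mathbb E_x\big[\mathbf 1_S(g_\phi+w_i)^{2\kappa}\big]\le P_X(S)^{1-2\kappa}U^{2\kappa}\le CU^{3\theta},$$
where we used $\theta(1-2\kappa)+2\kappa=3\theta$. Also $P_X(S)\zeta_i^{2\theta}\le CU^{3\theta}$. Therefore
$$\zeta_j+\epsilon G(\phi)\le C\sqrt{d/(nj)}+C\sqrt{d/j}\;U^{3\theta/2}.$$
Here $3\theta/2\le1/2$ and $1/(2-3\theta)=\gamma$. By Young's inequality, the last term is at most $\epsilon U+C(d/j)^\gamma$. The term $\epsilon G(\phi)$ cancels, leaving
$$\zeta_j\le\epsilon\zeta_i+C_3\psi_j.\tag{6}$$

*Step 2 (induction).* Let $C_4=\max\{3C_2,2C_3\}$. We claim that $\zeta_j\le C_4\psi_j$ for all $j\ge2$. For $j<C_2d$, this holds because $\zeta_j\le3$ and $\psi_j\ge1/C_2$. For larger $j$, it follows by induction from (6), since $\psi_i\le2\psi_j$ and $\epsilon\le1/4$. Allowing for the failure probability,
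$$\mathbb E\zeta_j\le C_4\psi_j+15/T.\tag{7}$$

*Step 3 (regret).* A rule $\phi_k$ of shift $j$ maximizes $\rho_a-h_a$ pointwise. It therefore minimizes $\mathbb E_xh_\phi$ among rules with the same shares. By (4),
$$(1-\epsilon)G(\phi_k)\le(1+\epsilon)\Gamma(u(\phi_k))+2\zeta_j.$$
If the shift is calibrated, (2) and Lemma 7 give
$$\mathbb E\Big[\sum_kG(\phi_k)\,\Big|\,\mathcal H_j\Big]\le(1+3\epsilon)(L_n+8n\delta_j)+3n\zeta_j.$$
The first shift and each uncalibrated shift contribute at most $2n$ to (1). With (7) and Lemma 6, we obtain
$$R_T\le(1+3\epsilon)\frac TnL_n+Cn\sum_{j=1}^{T/n}\psi_j.$$
The first shift and the failure terms have been absorbed using $\psi_1\ge1$. Finally, $j^{-\gamma}\le(T/n)^{1-\gamma}/j$, so
$$n\sum_j\psi_j\le2\sqrt{dT}+T^{1-\gamma}(nd)^\gamma(1+\log T).$$
Rescaling $\epsilon$ completes the proof. ∎

## Appendix B. Minimax Lower Bound

This appendix proves Theorem 3. Let $m=\lfloor\sqrt{T/(4r)}\rfloor\ge16$. Contexts are uniform on $[0,1]$, rewards are Bernoulli, and $\mu_2\equiv1/2$. Divide $[0,1/4)$ into $r$ groups of $m$ equal cells.

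A model selects one **special** cell in each group. It sets $\mu_1=1$ on special cells, $\mu_1=0$ on the other cells, and $\mu_1(x)=x-1/(4m)$ on $[1/4,1]$. There are $m^r$ models.

In each model $P_X(\Delta>0)=1/2$, so we may take $\lambda=0$. Thus (1) holds for every policy. The gap $\Delta$ has density $1$ on $[-1/4,1/4]$, so every model is regular with an absolute constant. Each wrong assignment inside a cell costs $1/2$.

Choose the special cells independently and uniformly, and fix one group. Consider a reference run with the same randomness, in which $\mu_1=0$ on this entire group. Let $\mathcal C$ consist of the first $\lfloor m/2\rfloor$ distinct cells of the group on which that run uses agent 1, or all such cells if there are fewer. The reference run does not depend on the group's special cell. So the special cell lies outside $\mathcal C$ with probability at least $1/2$.

The number of arrivals in the special cell is binomial with mean $T/(4rm)\ge m$. By Chebyshev's inequality, it is at least $m/2$ with probability at least $3/4$. Both events therefore occur with probability at least $1/4$.

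The actual and reference runs agree until agent 1 is first used on the special cell. When both events occur, the policy either uses agent 1 on $\lfloor m/2\rfloor$ ordinary cells, or never uses it on the special cell. In both cases it makes at least $\lfloor m/2\rfloor$ wrong assignments in the group. Summing over groups, the average regret is at least $r\lfloor m/2\rfloor/8\ge c\sqrt{rT}$. ∎

## Appendix C. The Leading Constant

This appendix proves Theorem 4. Constants may now depend on the instance. By (3) with $\kappa=1$,
$$\Gamma(\alpha+v)\ge c\|v\|^2.\tag{8}$$
Thus $H$ is positive definite on vectors whose coordinates sum to zero. Fix $\epsilon\in(0,1)$.

**Upper bound.** Smoothness gives $\Gamma(\alpha+v)\le\frac{1+\epsilon}2v^\top Hv+C\|v\|^4$. We have $\operatorname{Cov}(\beta_k)\preceq\Sigma/k$. Hoeffding's inequality for sampling without replacement gives $\mathbb E\|\beta_k-\alpha\|^4\le C/k^2$. Hence $L_n\le(1+\epsilon)\ell^\star\log n+C$. Apply Theorem 1 with $\kappa=1/2$. Under the stated condition, its last two terms are $o(T\log n/n)$. Now let $\epsilon\to0$.

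**Lower bound.** For every $y$ whose coordinates sum to zero,
$$\Gamma(\alpha+v)\ge y^\top Hv-\tfrac{1+\epsilon}2\,y^\top Hy-C\|y\|^4.\tag{9}$$
For $v$ in a small ball, this follows from $\Gamma(\alpha+v)\ge v^\top Hv/(2+2\epsilon)$ by completing the square. Outside the ball, $\Gamma\ge c'>0$ by (8), while $y^\top Hv\le C'\|y\|\le c'+C\|y\|^4$.

Consider one shift of any policy that meets the quotas, with tasks numbered $1,\dots,n$. Let $u_t$ be the conditional law of $a_t$ before $x_t$ arrives. Let $\omega_t=(\mathbf 1\{a_t=a\})_a-u_t$, which is a martingale difference. The regret of the shift is at least $\ell:=\sum_t\mathbb E\Gamma(u_t)$. The quotas imply $\sum_t(u_t-\alpha)=-\sum_t\omega_t$.

Apply (9) with the martingale $y_t=-\sum_{s<t}\omega_s/(n-s)$. Put
$$V=\sum_{s<n}\frac{\mathbb E[\omega_s^\top H\omega_s]}{n-s}.$$
Orthogonality of martingale differences gives
$$\sum_t\mathbb E\big[y_t^\top H(u_t-\alpha)\big]=\mathbb E\Big[y_n^\top H\sum_t(u_t-\alpha)\Big]=V,\qquad\sum_t\mathbb E[y_t^\top Hy_t]=V.$$
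Azuma's inequality gives $\mathbb E\|y_t\|^4\le C(n-t+1)^{-2}$, which is summable. So $\ell\ge\frac{1-\epsilon}2V-C$.

The conditional covariance of $\omega_s$ is $\operatorname{diag}(u_s)-u_su_s^\top$. Hence $\mathbb E[\omega_s^\top H\omega_s]\ge2\ell^\star-C\,\mathbb E\|u_s-\alpha\|$. By Cauchy–Schwarz and (8), $\sum_{s<n}\mathbb E\|u_s-\alpha\|/(n-s)\le C\sqrt\ell$. Therefore
$$\ell\ge(1-\epsilon)\ell^\star\log n-C\sqrt\ell-C.$$
The constants do not depend on the policy or the shift, and $\epsilon$ is arbitrary. So $\ell\ge(1-o(1))\ell^\star\log n$. Sum over the $T/n$ shifts. ∎

## Appendix D. Greedy Queues and Mini-Batches

This appendix proves Theorem 5. Contexts are uniform on $[0,1]$ and rewards are Bernoulli. Both models have $\mu_2\equiv1/2$. Let $\sigma=1/20$ and $S=[0,\sigma]$, and set
$$\mu^0_1(x)=x,\qquad\mu_1^1(x)=\begin{cases}3/4,&x\in S,\\x,&x\notin S.\end{cases}$$
The optimal thresholds for $\Delta$ are $0$ and $\sigma$, and both models are regular. Their optimal values are $5/8$ and $5/8+\sigma/4-\sigma^2/2$. Under $\mu^0$ we may take $\lambda=0$, so (1) holds for every policy.

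Let $N$ count the tasks in $S$ given to agent 1. Only these tasks distinguish the models. Under $\mu^1$, the total expected reward is at most $5T/8+\mathbb EN/4$. If $\Pr(N\le1)\ge1/5$, concentration of the number of arrivals in $S$ gives $\mathbb EN\le\frac45\sigma T+O(\sqrt T)$. In that case
$$R_T\ge T/800-O(\sqrt T).\tag{10}$$

**Queues with a large penalty.** Let $Z_t=Q_{t,1}-Q_{t,2}$. The rule compares $f_1(x_t)-1/2$ with $\eta Z_t$. The process $Z_t$ takes values in $\frac12\mathbb Z$ and changes in every round. So $|Z_t|\ge1/2$ in at least $\lfloor T/2\rfloor$ rounds.

Under $\mu^0$, whichever model is fitted, such a round misassigns all contexts outside $S$ that lie strictly between $1/2$ and $1/2+\eta Z_t$. Its expected cost is at least $\frac12\min\{\eta/2,1/4\}^2$. If $\eta>1/(20\log T)$, then $R_T\ge cT/\log^2T$.

**Queues with a small penalty.** Let $\eta\le1/(20\log T)$, and let the truth be $\mu^1$. When $\eta Z_t\le-1/8$, agent 1 is chosen with probability at least $5/8$ under either fitted model. That choice raises $Z_t$ by exactly $1$, because $Q_{t,2}\ge1/2$. The other choice lowers it by at most $1$. Thus $(5/3)^{-Z_t}$ is a supermartingale during each excursion into this region. By Ville's inequality and a union bound over excursions,
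$$\Pr\Big(\min_{t\le T}\eta Z_t\le-3/8\Big)\le T(3/5)^{1/(4\eta)-1}\le1/20$$
for large $T$. The event is empty if $\eta=0$.

Draw in advance the reward of the first task in $S$ given to agent 1. It is $0$ with probability $1/4$. After that reward is observed, least squares strictly prefers $\mu^0$ until a second such task is assigned. A second assignment then requires $\eta Z_t\le-9/20$. Hence $\Pr(N\le1)\ge1/4-1/20=1/5$, and (10) applies. This proves (a).

**Mini-batches.** Under $\mu^0$, the best equal split gives agent 1 the largest half of the contexts. The $i$th smallest context has mean $i/(N_B+1)$. So the expected reward of a batch is at most
$$\frac{N_B}4+\sum_{i=N_B/2+1}^{N_B}\frac i{N_B+1}=\frac{5N_B}8-\frac{N_B}{8(N_B+1)}.$$
This gives $R_T\ge T/(12N_B)$, which suffices if $N_B\le10\log T$.

Otherwise let the truth be $\mu^1$. While the fitted model is $\mu^0$, agent 1 receives a task in $S$ only if more than half of a batch lies in $S$. By Hoeffding's inequality, this has probability at most $e^{-0.4N_B}\le T^{-4}$ per batch. So $\Pr(N=0)\ge1-T^{-3}$, and (10) proves (b). ∎

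## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*, 2025. arXiv:1912.08917.

Y. Chen and W. Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.

A. den Boer and B. Zwart. Dynamic pricing and learning with finite inventories. *Operations Research*, 2015.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.

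A. Gupta, G. Guruganesh, B. Peng, and D. Wajc. Stochastic online metric matching. *ICALP*, 2019. arXiv:1904.09284.

J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 1960.

Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*, 2023.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 2012.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

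A. Slivkins, K. A. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

Z. Wang, H. Hong, and H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

S. Wu, S. Kher, and P. Smyth. Learning to assign prediction tasks to agents with capacity constraints. arXiv:2605.27999, 2026.

Z. Xu. Reoptimization algorithms for contextual bandits with knapsack constraints. arXiv:2608.11383, 2026.
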